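# Low-Degree Hardness Implies Memory and Measurement Lower Bounds in Weakly Labeled Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex approaches to labeled graph clustering are fast because they keep a small iterate and extract little from the data at each step. We prove a general limit on such methods, with no complexity assumption and no assumption on the structure of the hidden pattern. Suppose that polynomials of degree $D$ cannot distinguish the data from noise at a slightly higher signal strength, where $D$ is at least logarithmic and at most the number of pairs. We show that no algorithm with a budget of $D^2$, up to logarithmic factors, can do so either, and we bound the correlation of any such algorithm with the ground truth.

The result holds in two settings. In the first, labels with bounded normalized weights arrive in a sufficiently large polynomial number of weak snapshots, and the budget is passes times memory. In the second, there is one graph with Gaussian labels, and the budget is the number of adaptive linear measurements. Computation is unrestricted in both. The exponent 2 is optimal, and the loss in signal strength can be made arbitrarily small. Applications include overlapping clusters and all bounded latent-position kernels with constant degrees.

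## 1 Introduction

In labeled graph clustering, each pair of nodes carries a random label whose distribution depends on a hidden relation between the two nodes. A label may also record many snapshots of a time-varying graph. For disjoint clusters, Lim et al. (2014) recover the ground truth with a semidefinite program. Lim and Calvez (2018) obtain a similar guarantee by projected gradient descent on an $n\times r$ membership matrix, where $n$ is the number of nodes and $r$ the number of clusters. Their iteration sees the weight matrix $W$ only through products $WF$.

It is natural to ask how far any method of this kind can go. For two equal clusters, the guarantee matches an information-theoretic bound up to a constant (Lim et al., 2017). For many clusters it does not, since exhaustive search succeeds at a much weaker signal (Banks et al., 2018). For overlapping clusters, Lim and Calvez (2018) did not even have a convex benchmark to compare against. One would like a single criterion that covers every hidden pattern.

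The usual candidate is the low-degree likelihood ratio (Hopkins and Steurer, 2017; Hopkins, 2018; Kunisky et al., 2022). It is often easy to compute, and it predicts the known algorithmic thresholds well. What it proves, however, is only that certain polynomials fail. Its extension to other algorithms is a conjecture, and some versions of that conjecture are false (Holmgren and Wein, 2021; Buhai et al., 2025).

Our main contribution is to prove such an extension for the resource that non-convex methods save. Hardness at degree $D$ implies a lower bound of order $D^2$, up to logarithms, in two settings:

* on passes times memory, when the labels arrive as polynomially many weak snapshots;
* on adaptive linear measurements, when there is a single graph with Gaussian labels.

The prior on the hidden pattern is arbitrary. It needs no symmetry, no independence between nodes and no low rank. The bound holds for any number of passes or adaptive rounds. It does not cover a single snapshot with discrete labels, and it is not a lower bound on running time.

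The proof rests on a positivity property. The part of the data that an algorithm has not yet extracted defines a positive semidefinite kernel on pairs of hypotheses. This lets us discard all hypotheses of very large likelihood without destroying the cancellations in a second-moment calculation. We then show that a small budget never lets the true hypothesis reach such a likelihood.

Section 1.1 reviews earlier work, and Section 2 defines the two settings. Section 3 states and proves the main theorem. Section 4 applies it to clustering and shows that it is tight. Section 5 lists what remains open.

### 1.1 Related Works

Low-degree bounds have been connected to statistical queries (Brennan et al., 2021), to the Franz–Parisi criterion and local Markov chains (Bandeira et al., 2022), and to approximate message passing (Montanari and Wein, 2022). Statistical query bounds imply communication bounds (Steinhardt et al., 2016), but with a loss exponential in the number of bits per sample. Celentano et al. (2020) give sharp lower bounds for first-order methods with coordinate-wise updates and a constant number of iterations.

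Memory and communication bounds for particular statistical problems are due to Braverman et al. (2016), Dudeja and Hsu (2024) and Garg et al. (2026), among others. Rashtchian et al. (2021) treat planted clique and sparse PCA under linear measurements, and mention the block model as an open direction. Simchowitz et al. (2018) and Kacham and Woodruff (2023) show that even a spectrally visible signal takes many adaptive rounds to find. To our knowledge, no earlier result derives polynomial bounds in either of our settings from the low-degree norm alone while preserving the threshold constant.

Several of our ingredients are borrowed. Lemma 3 is the passage from low degree to the Franz–Parisi criterion in Bandeira et al. (2022). The trace bound in Lemma 2 is the sub-Gaussian Fisher information bound of Barnes et al. (2020). Discarding over-weighted hypotheses and tracking high moments of an inner product are ideas of Raz (2017) and Garg et al. (2018), used there for one pass. The new step is property (A) below and its use in Lemma 4.

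## 2 Problem Setup and Algorithms

There are $m$ pairs, indexed by $e$. The ground truth is a random vector $Y\in[-1,1]^m$ with an arbitrary distribution. We write $\mathbb P_Y$ for the law of the data given $Y$, $\mathbb P$ for the joint law, and $\mathbb Q=\mathbb P_0$ for pure noise.

An algorithm outputs a test $\psi\in\{0,1\}$ or a unit vector $\hat Y\in\mathbb R^m$. It knows all the distributions, has a free random seed, and has unlimited computing power.

### 2.1 Snapshots

Fix a reference distribution $\bar\mu$ on labels and a weight function $w$ with
$$\mathbb E_{\bar\mu}w=0,\qquad \mathbb E_{\bar\mu}w^2=1,\qquad |w|\le b .$$
The data are $T$ snapshots $\Omega_1,\dots,\Omega_T$. Under $\mathbb P_Y$ the labels $\Omega_{t,e}$ are independent, with density $1+T^{-1/2}Y_e\,w$ with respect to $\bar\mu$. We assume that the signal is spread over many snapshots:
$$T\ge(3bm)^4. \tag{1}$$

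This includes the model of Lim et al. (2014) when each snapshot is weak. There, pair $e$ draws its label from $\mu$ if $Y^*_e=1$ and from $\nu$ if $Y^*_e=0$. For $\pi\in(0,1)$, take
$$\bar\mu=\pi\mu+(1-\pi)\nu,\quad \chi^2=\int\frac{(\mu-\nu)^2}{\bar\mu},\quad w=\frac{\mu-\nu}{\chi\bar\mu},\quad Y_e=\sqrt T\chi\,(Y_e^*-\pi). \tag{2}$$
At $\pi=1/2$, $w$ is a multiple of the linear weight used by Lim and Calvez (2018).

A *streaming algorithm* makes $p$ passes over $\Omega_1,\dots,\Omega_T$ and carries $S$ bits from each snapshot to the next. Its memory is unlimited while it works on one snapshot. Its output is a function of the final state and the seed. Its *budget* is $B=b^2pS$.

Put $W_e=T^{-1/2}\sum_t w(\Omega_{t,e})$. If $T$ is polynomial in $n$, then one pass with $O(nr\log n)$ bits computes a gradient $WF$ to polynomial precision.

### 2.2 Linear Measurements

Here there is one graph with Gaussian labels, $W=Y+G$, where $G\sim N(0,I_m)$. The algorithm chooses $U_1,\dots,U_B\in\mathbb R^m$ adaptively and sees each $\langle U_j,W\rangle$ exactly. Its *budget* is $B\le m$.

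A product $WF$ costs $nr$ measurements. More generally, for any smooth parametrization $\vartheta\mapsto X(\vartheta)$, the gradient of $\langle W,X(\vartheta)\rangle$ costs one measurement per parameter. Projections and penalties are free.

### 2.3 The Low-Degree Norm

Let $Y'$ be an independent copy of $Y$, and define
$$R=\langle Y,Y'\rangle,\qquad \exp_D(y)=\sum_{k=0}^D\frac{y^k}{k!},\qquad \mathrm{LD}(D,s)=\mathbb E\exp_D(sR).$$
Then $\mathrm{LD}(D,s)$ is the squared norm of the degree-$\le D$ part of the likelihood ratio of $\sqrt s\,Y+G$ against $G$ (Kunisky et al., 2022). A problem is called hard at degree $D$ when this quantity stays bounded. Every term of the sum is nonnegative, because $\mathbb ER^k=\|\mathbb EY^{\otimes k}\|^2$.

## 3 Main Results

In this section $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $\delta\in(0,1]$, let $D\le m$ be even, and suppose $\mathrm{LD}(D,1+\delta)\le A$. Consider an algorithm with budget $B$ in one of two settings:*

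* *a streaming algorithm under (1), with $\xi=\log(ApST)$;*
* *a linear measurement algorithm, with $\xi=\log(3Am)$.*

*Let $\rho$ be the $L^{8\xi/\delta}$ norm of $R$. If*
$$\xi\le c\,\delta D\qquad\text{and}\qquad B\le c\,D^2/\rho^2, \tag{3}$$
*then its output satisfies*
$$\mathbb P(\psi=1)\le C\sqrt{A\,\mathbb Q(\psi=1)}+\frac Cm,\qquad \mathbb P\big(\langle\hat Y,Y\rangle^2>C\rho\big)\le\frac Cm. \tag{4}$$
*The first condition in (3) implies $\rho\le12\xi/\delta$. So the second holds whenever $B\le c\,(\delta D/12\xi)^2$.*

When $A$ is bounded and $m\to\infty$, a test whose false alarm probability vanishes has vanishing power. The second bound in (4) should be compared with $\|Y\|^2$, the value achieved by exact recovery. That bound depends on $A$ only through $\log A$, so it remains useful in some problems where testing is easy.

### 3.1 Preliminary Lemmas

It suffices to prove (4) for each value of the seed, since the square root is concave. From now on the algorithm is deterministic.

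Let $\Pi_j$ be the record of its first $j$ steps, for $0\le j\le J$. Let $L_j(Y)$ be the likelihood ratio of $\Pi_j$ under $\mathbb P_Y$ against $\mathbb Q$. A *Gram kernel* is a function $u(Y,Y')=\langle v_Y,v_{Y'}\rangle$, with vectors $v_Y$ in some Hilbert space. Apart from $J\le e^\xi$, we use only two properties of the algorithm.

**(A)** For each $j$ there is a Gram kernel $u_j$, determined by $\Pi_j$, such that $|u_j|\le e^\xi$ and, for all fixed $Y,Y'$,
$$\mathbb E_{\mathbb Q}\big[L_j(Y)L_j(Y')\,(1+u_j(Y,Y'))_+\big]\le e^{1+\langle Y,Y'\rangle}.$$

**(B)** For each $j\ge1$ there is a matrix $\Gamma_j\succeq0$, determined by $\Pi_{j-1}$, such that for all fixed $Y$,
$$\mathbb E_{\mathbb P_Y}\big[L_j(Y)\,e^{-8Y^\top\Gamma_jY}\big]\le4,\qquad \mathbb Q\big(\|\Gamma_j\|_{\mathrm F}^2>6B\big)\le2e^{-8\xi}.$$

The kernel $u_j$ describes the information left in the data. The matrix $\Gamma_j$ describes the information extracted.

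**Lemma 1.** *A linear measurement algorithm satisfies (A) and (B), with $J=B$.*

*Proof.* By Gram–Schmidt we may take the $U_j$ orthonormal. Let $\zeta_j=\langle U_j,W\rangle$ and $\Gamma_j=\sum_{i\le j}U_iU_i^\top$. For any mean vector $y\in\mathbb R^m$, the law of $\zeta_j$ given the past is $N(\langle y,U_j\rangle,1)$. Hence
$$L_j(y)=\exp\Big(\sum_{i\le j}\langle y,U_i\rangle\zeta_i-\tfrac12y^\top\Gamma_jy\Big),\qquad \mathbb E_{\mathbb Q}L_j(y)=1,$$
and therefore
$$L_j(y)L_j(y')=L_j(y+y')\,e^{y^\top\Gamma_jy'}. \tag{5}$$

Take $u_j=Y^\top(I-\Gamma_j)Y'$. This is a Gram kernel with $|u_j|\le m$. By (5),
$$\mathbb E_{\mathbb Q}[L_j(Y)L_j(Y')e^{u_j}]=e^{\langle Y,Y'\rangle}.$$
Since $(1+u)_+\le e^u$, (A) follows.

Taking $y=y'=Y$ in (5) gives $\mathbb E_{\mathbb P_Y}[L_j(Y)e^{-Y^\top\Gamma_jY}]=1$. Also $\|\Gamma_j\|_{\mathrm F}^2=j\le B$, so (B) holds. □

**Lemma 2.** *Under (1) and $\xi\le m$, a streaming algorithm satisfies (A) and (B), with $J=pST$.*

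*Proof.* Record the memory state after every snapshot of every pass, one bit at a time. Let $\Pi_j$ be the first $j$ recorded bits. Each bit is a function of the earlier bits and one snapshot. So the inputs consistent with $\Pi_j$ form a product set $\mathcal C_1\times\dots\times\mathcal C_T$, and each new bit changes only one factor.

In particular, under $\mathbb Q$ the snapshots are independent given $\Pi_j$. Write $\mathbb E_t$ for the expectation over $\Omega_t$ under $\mathbb Q(\cdot\mid\mathcal C_t)$. For bounded functions $f_t$,
$$\mathbb E_{\mathbb Q}\prod_t\mathbb E_tf_t=\prod_t\mathbb E_{\mathbb Q}f_t(\Omega_t). \tag{6}$$

Put $\eta=bm/\sqrt T$. By (1) and $b\ge1$, we have $\eta\le1/9$ and $T\eta^4\le1/81$. Let $G_t=(w(\Omega_{t,e}))_e$. The likelihood ratio of snapshot $t$ is $\ell_Y=\prod_e(1+T^{-1/2}Y_eG_{t,e})$. Expanding the product gives
$$|\ell_Y-1|\le2\eta,\qquad |\ell_Y-1-T^{-1/2}\langle Y,G_t\rangle|\le\eta^2. \tag{7}$$
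We have $L_j(Y)=\prod_t\mathbb E_t\ell_Y$. Since one factor changes per step, (7) gives $L_{j+1}\le2L_j$.

*Property (A).* Define
$$c_t(Y,Y')=\frac{\mathbb E_t[\ell_Y\ell_{Y'}]}{\mathbb E_t\ell_Y\;\mathbb E_t\ell_{Y'}}-1,\qquad u_j=\sum_tc_t .$$
Each $c_t$ is the covariance of $\ell_Y/\mathbb E_t\ell_Y$ and $\ell_{Y'}/\mathbb E_t\ell_{Y'}$, so $u_j$ is a Gram kernel.

By (7), $|c_t|\le9\eta^2$. Thus $\sum_tc_t^2\le1$ and $|u_j|\le\sqrt T\le e^\xi$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\prod_t(1+c_t)\ge e^{u_j-1}\ge e^{-1}(1+u_j)_+ .$$
On the other hand, (6) gives
$$\mathbb E_{\mathbb Q}\Big[L_j(Y)L_j(Y')\prod_t(1+c_t)\Big]=\prod_e\Big(1+\frac{Y_eY'_e}T\Big)^T\le e^{\langle Y,Y'\rangle}.$$
Together these prove (A).

*First part of (B).* Let $g_t=\mathbb E_tG_t$, $a_t=\mathbb E_t\ell_Y-1$, and
$$\Gamma=\Gamma_{j+1}=\frac1T\sum_tg_tg_t^\top .$$
Apply (6) with $f_t=2\ell_Y-1$. Since $|2a_t|\le1/2$ and $L_j(Y)\le\exp(\sum_ta_t)$,
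$$1=\mathbb E_{\mathbb Q}\prod_t(1+2a_t)\ge\mathbb E_{\mathbb Q}\big[L_j(Y)^2e^{-4\sum_ta_t^2}\big]=\mathbb E_{\mathbb P_Y}\big[L_j(Y)e^{-4\sum_ta_t^2}\big].$$
By (7), $\sum_ta_t^2\le2Y^\top\Gamma Y+2/81$. With $L_{j+1}\le2L_j$, this gives the first inequality in (B).

*Second part of (B).* We bound the trace and the operator norm of $\Gamma$ separately. By Jensen's inequality and Hoeffding's lemma, for every $y$,
$$e^{\langle y,g_t\rangle}\le\mathbb E_te^{\langle y,G_t\rangle}\le e^{b^2\|y\|^2/2}/\mathbb Q(\mathcal C_t).$$
Choosing $y=g_t/b^2$ gives $\|g_t\|^2\le2b^2\log(1/\mathbb Q(\mathcal C_t))$.

The product $\prod_t\mathbb Q(\mathcal C_t)$ is the probability of the observed record, and there are at most $2^J$ records. So this product is at least $2^{-J}e^{-8\xi}$, except with $\mathbb Q$-probability $e^{-8\xi}$. Outside that exception,
$$\operatorname{tr}\Gamma\le\frac{2b^2}T(J\log2+8\xi)\le3B .$$

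Next, $\Gamma\preceq\mathbb E_{\mathbb Q}[\Sigma\mid\Pi_j]$, where $\Sigma=T^{-1}\sum_tG_tG_t^\top$. Each entry of $\Sigma-I$ has moment generating function at most $\exp(\lambda^2b^4/2T)$. Conditional expectation preserves this bound.

Hence every entry of $\mathbb E_{\mathbb Q}[\Sigma\mid\Pi_j]-I$ is at most $1/m$ in absolute value, except with probability
$$2m^2\exp\Big(-\frac T{2b^4m^2}\Big)\le2m^2e^{-40m^2}\le e^{-8\xi}.$$
Outside both exceptions, $\|\Gamma\|_{\mathrm{op}}\le2$ and $\|\Gamma\|_{\mathrm F}^2\le2\operatorname{tr}\Gamma\le6B$. □

The next lemma records what we need from the low-degree hypothesis. Put $s=1+\delta$, and call a pair $(Y,Y')$ *typical* if $|sR|\le D$.

**Lemma 3.** *If $\mathrm{LD}(D,s)\le A$ and $D$ is even, then*
$$\mathbb E\big[e^{sR}\mathbf 1_{\mathrm{typical}}\big]\le3A,\qquad \Pr(\text{not typical})\le eA\sqrt D\,e^{-D}.$$
*If also $10\xi/\delta\le D$, then $\rho\le12\xi/\delta$.*

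*Proof.* For even $D$, the polynomial $\exp_D$ is positive on $\mathbb R$. For $0\le y\le D$,
$$e^{-y}\exp_D(y)=\Pr(\mathrm{Poisson}(y)\le D)\ge1/2 .$$
So $e^y\le1+2\exp_D(y)$ for all $y\le D$, which gives the first bound.

All terms of $\mathrm{LD}$ are nonnegative, so $\mathbb E(sR)^k\le A\,k!$ for $k\le D$. The second bound follows from Markov's inequality at $k=D$ and $D!\le e\sqrt D(D/e)^D$.

Finally, let $k$ be the least even integer with $k\ge8\xi/\delta$. Then $k\le10\xi/\delta$, and $\rho\le A^{1/k}k\le e^{1/8}k\le12\xi/\delta$. □

The following lemma is the central step. Let $\mathcal G_j$ be the event $L_j(Y)\le e^{D/8}$. It depends on both the record and the ground truth.

**Lemma 4.** *Assume the hypotheses of Theorem 1, and fix $j$. Let $\mathcal E$ be an event and $\Gamma\succeq0$ a matrix with $\|\Gamma\|_{\mathrm F}\le1$, both determined by $\Pi_j$. Then*
$$\mathbb P(\mathcal E\cap\mathcal G_j)\le C\sqrt{A\,\mathbb Q(\mathcal E)}, \tag{8}$$
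$$\mathbb P\big(\{Y^\top\Gamma Y>e^4\rho\}\cap\mathcal G_j\big)\le Ce^{-3\xi}. \tag{9}$$

*Proof.* Let $\tilde L(Y)=L_j(Y)\mathbf 1\{L_j(Y)\le e^{D/8}\}$. For $k\in\{0,\lceil\xi\rceil\}$, define the tensor
$$M_k=\mathbb E_Y\big[\tilde L(Y)\,Y^{\otimes2k}\big].$$
The expectation is over the prior with the record held fixed, so $M_k$ is a function of $\Pi_j$. We claim that
$$\mathbb E_{\mathbb Q}\|M_k\|^2\le CA\rho^{2k}. \tag{10}$$

Write $u_j=\langle v_Y,v_{Y'}\rangle$. For every record,
$$\mathbb E_{Y,Y'}\big[\tilde L(Y)\tilde L(Y')R^{2k}u_j\big]=\big\|\mathbb E_Y[\tilde L(Y)\,Y^{\otimes2k}\otimes v_Y]\big\|^2\ge0 .$$
Adding this quantity to $\|M_k\|^2$ gives
$$\|M_k\|^2\le\mathbb E_{Y,Y'}\big[\tilde L(Y)\tilde L(Y')R^{2k}(1+u_j)_+\big]. \tag{11}$$
We take $\mathbb E_{\mathbb Q}$ of (11) and split the pairs into two classes.

For typical pairs, we use $\tilde L\le L_j$ and property (A). We then apply Hölder's inequality with exponents $s$ and $s/\delta$, together with Lemma 3. Since $2ks/\delta\le8\xi/\delta$, these pairs contribute at most
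$$e\,\mathbb E\big[e^RR^{2k}\mathbf 1_{\mathrm{typical}}\big]\le3eA\rho^{2k}.$$

For the other pairs, we use $\tilde L\le e^{D/8}$ and $|u_j|\le e^\xi$. By Cauchy–Schwarz and Lemma 3, they contribute at most
$$e^{D/4}\cdot2e^\xi\cdot\rho^{2k}\big(eA\sqrt D\,e^{-D}\big)^{1/2}\le CA\rho^{2k},$$
where we used $\xi\le D/8$. This proves (10).

For (8), note that $\mathbb P(\mathcal E\cap\mathcal G_j)=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}M_0]$. Now apply Cauchy–Schwarz and (10).

For (9), take $k=\lceil\xi\rceil$. Then
$$\mathbb E_{\mathbb P}\big[(Y^\top\Gamma Y)^k\mathbf 1_{\mathcal G_j}\big]=\mathbb E_{\mathbb Q}\langle\Gamma^{\otimes k},M_k\rangle\le\mathbb E_{\mathbb Q}\|M_k\|\le C\sqrt A\,\rho^k .$$
Markov's inequality bounds the probability in (9) by $C\sqrt A\,e^{-4k}$. Since $A\le e^\xi$, this is at most $Ce^{-3\xi}$. □

### 3.2 Proof of Theorem 1

We show that the true hypothesis is unlikely ever to be discarded. The event $\mathcal G_0$ always holds. Fix $j\ge1$ and consider three bad events:

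1. $\mathcal G_{j-1}$ holds and $\|\Gamma_j\|_{\mathrm F}^2>6B$.
2. $\mathcal G_{j-1}$ holds and $Y^\top\Gamma_jY>e^4\rho\,\|\Gamma_j\|_{\mathrm F}$.
3. $\log L_j(Y)>8Y^\top\Gamma_jY+3\xi$.

Each has $\mathbb P$-probability at most $Ce^{-3\xi}$. For the first, use (B) and (8) at step $j-1$. For the second, use (9) at step $j-1$, which is allowed because $\Gamma_j$ is determined by $\Pi_{j-1}$. For the third, use (B) and Markov's inequality.

Suppose that $\mathcal G_{j-1}$ holds and none of the bad events occurs. If $c$ in (3) is small enough, then
$$\log L_j(Y)\le8e^4\rho\sqrt{6B}+3\xi\le D/8,$$
so $\mathcal G_j$ holds. Summing over the $J\le e^\xi$ steps,
$$\mathbb P(\mathcal G_J^c)\le\sum_{j=1}^J\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le Ce^{-2\xi}\le C/m .$$

Now apply Lemma 4 at step $J$, with $\mathcal E=\{\psi=1\}$ and $\Gamma=\hat Y\hat Y^\top$. This gives (4). The bound on $\rho$ is part of Lemma 3. □

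## 4 Applications

Let $m=\binom n2$. Give the nodes independent types $z_1,\dots,z_n$ with law $\alpha$, and set
$$Y_{ij}=H(z_i,z_j)/\sqrt n,\qquad i<j.$$
Here $H$ is a bounded symmetric kernel with $\int H(z,z')\,d\alpha(z')=0$ for every $z$. This condition says that expected degrees do not depend on the type. Let $\theta$ be the squared operator norm of $H$ on $L^2(\alpha)$. Then $\mathbb E\|Y\|^2\ge\theta(n-1)/2$.

In the streaming setting we take $b=O(1)$ and $(3bm)^4\le T\le n^{O(1)}$. Constants in this section may depend on these two bounds. The value $\theta=1$ is the Kesten–Stigum threshold (Heimlicher et al., 2012).

**Theorem 2.** *Fix $H$ and $\alpha$. In both settings, the following hold as $n\to\infty$, with $c,C$ depending on $H$ and $\alpha$.*

*(a) Suppose $\theta<1$ and $B\le cn^2/\log^2n$. Then no test has both error probabilities tending to zero. Every estimator satisfies $\langle\hat Y,Y\rangle^2\le C\log n$ with probability $1-o(1)$.*

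*(b) Suppose $\theta>1$. Then a budget of $O(n\log^2n)$ suffices for a test with vanishing errors, and for $\langle\hat Y,Y\rangle^2\ge cn$ with probability $1-o(1)$.*

**Theorem 3.** *Fix $\theta<1$. Let $H$ and $\alpha$ vary with $n$, with finitely many types, each of probability at least $1/q$, where $q\le n^{1/5}$. There are $c,C$ depending on $\theta$ such that, in both settings,*
$$B\le\frac{c\,n^2}{q^4(q^2+\log n)^2}$$
*implies $\langle\hat Y,Y\rangle^2\le C(q^2+\log n)$ with probability $1-o(1)$.*

For $r$ equally likely disjoint clusters, take $\pi=1/r$ in (2). Then $q=r$ and $\theta=T\chi^2K^2/n$, where $K=n/r$. Suppose $r\le n^{1/10}$. An algorithm with the memory of projected gradient descent and polylogarithmically many passes then fails whenever $T\chi^2$ is below $n/K^2$ by a constant factor. Up to the logarithm, this is the order of the sufficient condition in Corollary 1 of Lim and Calvez (2018).

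For overlapping clusters, let each node join a uniformly random set of $\sigma\le r/2$ clusters, with $r$ and $\sigma$ fixed. Let $Y^*_{ij}=1$ when the two sets meet, and take $\pi=\mathbb EY^*_{ij}$. The eigenvalues of the Kneser graph give
$$\theta=nT\chi^2\left[\binom{r-\sigma-1}{\sigma-1}\Big/\binom r\sigma\right]^2 .$$
Theorem 2 also covers kernels of infinite rank, such as geometric graphs on a sphere.

### 4.1 Proofs of Theorems 2 and 3

The lower bounds need only a low-degree calculation. Calculations of this kind are standard (Banks et al., 2018; Bandeira et al., 2021). We give one that tracks the dependence on $q$.

For $y_0\ge4D$, put $\omega(y)=\min\{y,\sqrt{yy_0}\}$. Then
$$\exp_D(y)\le e^{\omega(y)}\qquad\text{for all }y\ge0. \tag{12}$$
Indeed, $\exp_D(y)\le e^y$, and for $y\ge D$ we have $\exp_D(y)\le(ey/D)^D\le e^{2\sqrt{yD}}$.

**Lemma 5.** *Let $H=\sum_{a\le d}\lambda_a\varphi_a\otimes\varphi_a$, where the $\varphi_a$ are orthonormal with mean zero. Suppose $\lambda_a^2\le\theta<1$ and $\sum_a\varphi_a^2\le q$. There are $\delta,c,C>0$, depending only on $\theta$, such that*
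$$\mathbb E\exp_D\big((1+\delta)^2|R|\big)\le e^{Cq^2}\qquad\text{for }D\le cn/q^2 .$$

*Proof.* Choose $\delta,\varepsilon\in(0,1)$ with $(1+\delta)\sqrt\theta<(1-\varepsilon)^3$, and put $y_0=\varepsilon^2n/q^2$. Let
$$V=n^{-1/2}\sum_i\varphi(z_i)\otimes\varphi(z_i')\in\mathbb R^{d^2}.$$
The vectors $\varphi(z_i)\otimes\varphi(z_i')$ are independent, centered and isotropic, with norm at most $q$. Also $d\le q$. We have
$$R=\frac12\sum_{a,a'}\lambda_a\lambda_{a'}V_{aa'}^2-\frac1{2n}\sum_iH(z_i,z_i)H(z_i',z_i').$$
Hence $|R|\le\theta X+q^2/2$, where $X=\|V\|^2/2$.

Bernstein's inequality, applied on an $\varepsilon$-net of the unit sphere, gives
$$\Pr(X\ge y)\le\Big(\frac3\varepsilon\Big)^{d^2}\exp\Big(-\frac{(1-\varepsilon)^2y}{1+\varepsilon\sqrt{y/y_0}}\Big)\le\Big(\frac3\varepsilon\Big)^{d^2}e^{-(1-\varepsilon)^3\omega(y)} .$$

We have $\exp_D(y+y')\le e^{y'}\exp_D(y)$ for $y,y'\ge0$, and $\omega(ty)\le\sqrt t\,\omega(y)$ for $t\le1$. So for $D\le y_0/4$, (12) gives
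$$\exp_D\big((1+\delta)^2|R|\big)\le e^{2q^2}\exp\big((1+\delta)\sqrt\theta\,\omega(X)\big).$$
Integrating against the tail bound proves the lemma. □

*Proof of Theorem 3.* An orthonormal basis of the mean-zero functions satisfies $\sum_a\varphi_a(z)^2=1/\alpha(z)-1\le q$. In particular $|Y_{ij}|\le q/\sqrt n\le1$. By Lemma 5, Theorem 1 applies with $D\asymp n/q^2$ and $\xi=O(q^2+\log n)$. The first condition in (3) holds for large $n$ because $q\le n^{1/5}$. □

*Proof of Theorem 2(a).* We use the following inequality for degenerate U-statistics (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003). Let $Z_1,\dots,Z_n$ be i.i.d. Let $h$ be symmetric, with $|h|\le M$ and $\mathbb Eh(z,Z_1)=0$ for all $z$. For a universal constant $C_0$,
$$\Pr\Big(\Big|\frac1n\sum_{i<j}h(Z_i,Z_j)\Big|\ge y\Big)\le C_0\exp\Big(-\frac1{C_0}\min\Big\{\frac{y^2}{M^2},\frac y{\|h\|_{\mathrm{op}}},\Big(\frac{y^2n}{M^2}\Big)^{\frac13},\Big(\frac{yn}M\Big)^{\frac12}\Big\}\Big). \tag{13}$$

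Take $\delta$ from Lemma 5 and put $\gamma=(1+\delta)^2/\delta$. Let $H_0$ be the part of the spectral expansion of $H$ whose eigenvalues exceed $1/(2\gamma C_0)$ in absolute value. It has finite rank. Its eigenfunctions are bounded and have mean zero, since $\varphi_a=H\varphi_a/\lambda_a$.

Write $R=R_0+R_1$, where $R_0$ is the overlap for $H_0$. Then $R_1$ is a degenerate U-statistic in $Z_i=(z_i,z_i')$. Its kernel $h=H\otimes H-H_0\otimes H_0$ is bounded, and $\|h\|_{\mathrm{op}}\le1/(2\gamma C_0)$.

Now define $\omega$ with $y_0=c'n$, for a small constant $c'$. Note that $\omega(y)\le y^{2/3}y_0^{1/3}$. For all $y$ above a constant, each term of the minimum in (13) is at least $2\gamma C_0\,\omega(y)$. So for $D\le y_0/4$, (12) gives
$$\mathbb E\exp_D(\gamma|R_1|)\le\mathbb Ee^{\gamma\omega(|R_1|)}=O(1).$$

By convexity of $\exp_D$ on $[0,\infty)$,
$$\exp_D\big((1+\delta)|R|\big)\le\frac1{1+\delta}\exp_D\big((1+\delta)^2|R_0|\big)+\frac\delta{1+\delta}\exp_D(\gamma|R_1|).$$
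With Lemma 5, this gives $\mathrm{LD}(D,1+\delta)=O(1)$ for some even $D\asymp n$. Apply Theorem 1 with $\xi=O(\log n)$. □

*Proof of Theorem 2(b).* This is the usual spectral method. View $Y$, $G$ and $W$ as symmetric matrices with zero diagonal.

In the streaming setting, $W_e$ has mean $Y_e$ and variance $1+O(b/\sqrt T)$. The $L^1$ Berry–Esseen theorem couples $W$ with $Y+G$ so that
$$\mathbb E\sum_e|W_e-Y_e-G_e|=O(bm/\sqrt T)=o(1).$$
It is therefore enough to analyze Gaussian labels.

We have $\|G\|_{\mathrm{op}}/\sqrt n\to2$. Suppose $P$ is independent of $G$ and has bounded rank, and that the eigenvalues of $P/\sqrt n$ converge, with largest modulus $a>1$. Then $\|G+P\|_{\mathrm{op}}/\sqrt n\to a+1/a$ (Benaych-Georges and Nadakuditi, 2011).

Apply this to a finite-rank truncation of $H$. The remainder has Frobenius norm at most an arbitrarily small multiple of $\sqrt n$. So there is $\varepsilon>0$ such that $\|W\|_{\mathrm{op}}\ge(2+3\varepsilon)\sqrt n$ with $\mathbb P$-probability $1-o(1)$.

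From a random start, $O(\log n)$ power iterations find unit vectors $v,v'$ with $v^\top Wv'\ge(2+2\varepsilon)\sqrt n$, with probability $1-o(1)$. Each iteration takes $n$ measurements, or one pass with $O(n\log n)$ bits. Under $\mathbb Q$, no such vectors exist with probability $1-o(1)$, which gives the test. Under $\mathbb P$, they satisfy $v^\top Yv'\ge\varepsilon\sqrt n$, so we may take $\hat Y\propto(v_iv'_j+v_jv'_i)_{i<j}$. □

### 4.2 Tightness

Theorem 2 shows that Theorem 1 can locate a threshold in signal strength exactly. The dependence on the degree is also optimal.

**Proposition 1.** *In both settings, the budget $c(\delta D/12\xi)^2$ in Theorem 1 cannot be replaced by $(\delta D/\xi)^{2+\varepsilon}$, for any $\varepsilon>0$.*

*Proof.* Take $r$ equally likely disjoint clusters with $\theta=1/2$, where $r$ is fixed and $\theta(r-1)>4\log r$. Lemma 5 gives $A=O(1)$ at a degree $D\asymp n$.

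An algorithm can obtain all of $W$ with $m$ measurements, or with one pass and $O(n^2\log n)$ bits. It then maximizes $\langle Y(z),W\rangle/\|Y(z)\|$ over the $r^n$ assignments $z$. By the coupling above, we may assume Gaussian labels.

Under $\mathbb Q$, a union bound shows that the maximum is at most $(1+o(1))\sqrt{2n\log r}$ with high probability. Under $\mathbb P$, the true assignment gives $(1+o(1))\sqrt{\theta(r-1)n/2}$, which is larger. So a test with vanishing errors exists at budget $O(D^2\log D)$. □

The sharper budget $D^2/\rho^2$ matters when labels sit on larger tuples. Fix $\kappa\ge3$ and $\lambda>0$. Let $m=n^\kappa$ and $Y=\sqrt\lambda\,n^{(1-\kappa)/2}z^{\otimes\kappa}$, with $z$ uniform on $\{\pm1\}^n$.

Khintchine's inequality bounds the $L^k$ norm of $R$ by $\lambda n(\kappa k/n)^{\kappa/2}$. Hence $\mathbb E(2R)^k/k!\le2^{-k}$ for $k\le cn$, so we may take $\delta=1$, $A=2$ and $D\asymp n$. Theorem 1 then rules out budgets up to $c\,n^\kappa/\log^\kappa n$. This is the number of entries of $W$, up to logarithms.

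## 5 Discussion and Future Work

For weak snapshots and for Gaussian linear measurements, a low-degree calculation now gives an unconditional lower bound on what an algorithm must extract from the data. When the calculation holds up to degree of order $n$, a method with a small iterate cannot cross the predicted threshold until its total budget is close to $n^2$.

The main restriction is (1). It makes the kernels $c_t$ small enough that their sum and their product can be compared. We have not optimized the exponent, and the argument does not reach a single graph with discrete labels presented in random order. We do not know whether a theorem for arbitrary priors holds there.

Theorem 1 also weakens as $\log A$ grows. For this reason Theorem 3 exceeds the size $nr$ of the iterate only for $r$ up to about $n^{1/9}$, whereas the convex guarantee extends to $r$ near $\sqrt n$. A version based on low-degree estimation error, in place of the testing norm, might close this gap.
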